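# How Many Nodes Can Be Left Unsampled When Estimating Spatial Autocorrelation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Gaussian spatial autoregression on a directed network, with unknown disturbance variance. A total of $n$ nodes are sampled and $m$ are not. The sampled nodes have bounded degrees and order $n$ edges among themselves. The unsampled nodes are unrestricted. We show that the spatial autocorrelation $\rho$ can be estimated consistently, uniformly over such networks and over $|\rho|\le\bar\rho<1$, if and only if $\log m/\log n\to0$. When $m=n^\alpha$ with $0<\alpha\le1$, the limiting minimax risk lies between $e^{-C/\alpha}$ and $e^{-c/\alpha}$. If $|\rho|$ is known to exceed a small number $\gamma$, the critical value of $\alpha$ has exact order $1/\log(1/\gamma)$. A large but fixed $m$ already rules out a uniform root-$n$ rate. Finally, if the degree bound may depend on $\alpha$ and $\gamma$, then $n^\alpha$ unsampled nodes can make all values with $\gamma\le|\rho|\le1-\gamma$ asymptotically indistinguishable. Even the sign of $\rho$ is then lost, although the sampling fraction tends to one.

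**KEY WORDS:** Gaussian Mixture; Minimax Lower Bound; Network Sampling; Spatial Autocorrelation; Unsampled Nodes

## 1. INTRODUCTION

The spatial autoregression is a standard model for dependence among the members of a social network. It describes a whole population, but it is usually fitted to a part of one. Chen et al. (2013) documented the resulting bias, and Chandrasekhar and Lewis (2011) studied related problems for network regressions.

Zhou et al. (2017) proposed the paired maximum likelihood estimator (PMLE). It uses the sampled responses, the edges within the sample, and the degrees of the sampled nodes. Its theory assumes that indirect connections through the rest of the network are negligible. Later work also controls the unsampled part in some way. Huang et al. (2019) collect further data on the neighbors of sampled nodes. Li et al. (2023) prove root-$n$ consistency of the subnetwork likelihood estimator. They assume that no node has many followers and that the squared weights of the lost edges sum to $o(\sqrt n)$.

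Less is known about what no estimator can do. Yauck (2022) observed, for exogenous peer effects, that the likelihood depends on the unobserved edges. The minimax bounds of Hayes and Levin (2024) concern fully observed networks. To our knowledge, it has not been determined how many nodes may be left out.

The question is prompted by the Sina Weibo study of Zhou et al. (2017), who retain only users of small degree so that their sparsity condition is more plausible. Popular users are few, and omitting them hardly changes the sample size. However, each of them passes a common shock to many sampled users.

It is classical that common shocks can imitate peer effects (Manski, 1993). That observation does not settle the matter when $m\ll n$. Each shock is then shared by many users, so the shocks form a discrete mixing distribution, which might be separated from the Gaussian disturbance. We show how this separation can be defeated. One pool of unsampled nodes imitates Gaussian noise, and a much smaller pool conceals the errors of the imitation.

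This construction needs a number of nodes that depends on $\rho$, and we show that the dependence is necessary. With fewer nodes, the characteristic function of the shocks levels off at high frequencies. Comparing two such frequencies removes the unknown level and reveals $\rho$.

The article thus makes two contributions. The first is a lower bound for all estimators, which holds even when almost the entire network is sampled. The second is an estimator that matches the resulting critical exponent up to a constant factor. It allows every sampled node to follow unsampled nodes, and it allows arbitrary feedback from the sample to those nodes.

Several tools are borrowed. Hermite moments and moment matching for Gaussian mixtures are used by Lindsay (1989), Wu and Yang (2020), and Kotekal (2024). Matias (2002) and Butucea and Matias (2005) estimate a noise variance from the decay of a characteristic function. Bounding total variation by Gaussian integration by parts is a device from Malliavin calculus; see Nourdin and Poly (2013).

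Section 2 gives the model, the construction, the estimator, and the main theorems. Section 3 draws consequences for sampling, and Section 4 concludes. The proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model Setup

A directed network has $N=n+m$ nodes. Put $a_{ij}=1$ if $i$ follows $j$ and $a_{ij}=0$ otherwise, with $a_{ii}=0$ and $d_i=\sum_ja_{ij}\ge1$. Let $W=(w_{ij})$ with $w_{ij}=a_{ij}/d_i$. The responses satisfy

$$\mathbb Y=\rho W\mathbb Y+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{2.1}$$

where $\rho$ and $\sigma>0$ are unknown. The first $n$ nodes are sampled. Block subscripts 1 and 2 refer to sampled and unsampled nodes. As in Zhou et al. (2017), we observe $\mathbb Y_1$, the edges within the sample, and $d_1,\dots,d_n$. In particular, $U=W_{11}$ is known.

Fix $0<\omega\le1/3$, an integer $D\ge3$, and $0<\bar\rho<1$. We impose two conditions.

**(C1) Enough Edges.** $\omega_n=n^{-1}\sum_{i,j\le n}(w_{ij}+w_{ji})^2\ge\omega$.

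**(C2) Small Sampled Degrees.** Each sampled node follows at most $D$ nodes and is followed by at most $D$ sampled nodes.

Both can be checked from the data. Condition (C1) corresponds to condition (A1) of Zhou et al. (2017). We do not use their sparsity condition (A2). As printed in their accepted manuscript, it requires $\sum_{i,j\le n}(WW^\top)_{ij}=o(\sqrt n)$. This cannot hold together with (A1), because the diagonal terms alone sum to at least $n\omega_n/4$.

For $0\le\gamma\le\bar\rho$, define the minimax risk

$$R_\gamma(n,m)=\inf_{\hat\rho}\ \sup E|\hat\rho-\rho|.$$

The supremum is over $\gamma\le|\rho|\le\bar\rho$, $\sigma>0$, and all networks satisfying (C1) and (C2). Adding an unsampled node that nobody follows does not change the data, so $R_\gamma$ is nondecreasing in $m$. Unless stated otherwise, $c$, $C$, and implied constants are positive and depend only on $(D,\omega,\bar\rho)$.

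### 2.2. A Family of Confounded Networks

Let $n$ be even, and divide the sampled nodes into pairs whose members follow each other. For an integer $K\ge1$, put $M=100^K$ and $M'=M^{k_*}$. Here $k_*\ge1$ is an absolute integer supplied by Lemma 1.

A *block* is a set of unsampled nodes that follow only nodes of the same block. Each block has $k$ *marked* nodes. We take $M$ copies of a first block and $M'$ copies of a second. Each sampled pair independently chooses one copy of each kind, uniformly at random. Both members follow all $2k$ marked nodes of the chosen copies. Every sampled node therefore has degree $d=2k+1$.

Put $b=\rho/d$, $\sigma=1+b$, and $g=(1+b)/(1-b)$. Let $\sigma^2V_1$ and $\sigma^2V_2$ be the variances of the sum of the marked responses in the two blocks. We subtract and add the two equations (2.1) of a sampled pair $(i,j)$. The differences $(Y_i-Y_j)/\sqrt2$ are independent standard normal variables, and they are independent of the sums. The sums $(Y_i+Y_j)/\sqrt2$ are distributed as

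$$S_l=g\xi_l+\tau x_{I_l}+\beta y_{I_l'},\qquad \tau^2=2g^2b^2V_1,\quad \beta^2=2g^2b^2V_2,\tag{2.2}$$

for $l\le n/2$. Here $\xi$, $x\in\mathbb R^M$, and $y\in\mathbb R^{M'}$ are standard normal, the indices $I_l,I_l'$ are uniform, and all are independent. Write $P(g,\tau,\beta)$ for the joint law of the $S_l$.

Lemma 1 shows that, for $\beta\le\tau$ and small $\tau/g$, this law is almost determined by $\tau$ and $g^2+\beta^2$. A change in $\rho$ can then be offset by a change in the blocks.

### 2.3. A Two-Stage Estimator

For a trial value $r\in[-\bar\rho,\bar\rho]$, the observable residual vector is

$$e(r)=(I-rU)\mathbb Y_1=B_r(\varepsilon_1+\theta),\qquad\theta=\rho W_{12}\mathbb Y_2,$$

where $B_r=I+(\rho-r)G$ and $G=U(I-\rho U)^{-1}$. The rows of $G$ have $\ell^1$ norm at most $1/(1-\bar\rho)$.

Distances below are measured in the sampled graph, ignoring directions. A *contrast* is either a coordinate vector $\delta_i\in\mathbb R^n$ or a vector $(\delta_i\pm\delta_j)/\sqrt2$ with $i\ne j$ at distance at most 4. For a contrast $x$, put

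$$\mu_x(r)=x^\top B_r\theta,\qquad \nu_x(r)=\sigma^2\|B_r^\top x\|^2.$$

Then $\nu_x(\rho)=\sigma^2$ and $|\nu_x'(r)|\le C\sigma^2$.

Fix an accuracy $\eta>0$. The functions $(\rho,r)\mapsto\|B_r^\top x\|^2$ are known, uniformly bounded, and uniformly Lipschitz. We can therefore split the contrasts into classes within which these functions differ by at most $\eta$. The number of classes is bounded independently of $n$. We keep coordinate vectors and pair contrasts in separate classes, and discard classes with fewer than $\sqrt n$ members.

From each remaining class we choose a *panel* of $\lfloor n^{1/4}\rfloor$ contrasts whose supports are more than $2k_0$ apart, where $k_0=\lfloor c_1\log n\rfloor$. By (C2), a greedy choice succeeds if $c_1$ is small. An average over a panel is written $\operatorname{av}_x$.

Define

$$\sum_{j\ge0}p_j(\mu,\delta)\frac{t^j}{j!}=e^{\mu t+\delta t^2/2},\qquad Q(r)=\det(I-rU)^{2/n},\qquad \ell=\log m.$$

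Note that $(1-\bar\rho)^2\le Q(r)\le4$. The estimator uses a level $\gamma>0$ and constants $C_0,\zeta,\kappa_0,\dots,\kappa_3$, which are chosen in Appendix C.

*Stage 1.* Put $K_1=2\lceil\kappa_0\ell\rceil$ and $r_*=\max(|r|,\gamma)$. Call $(r,w)$ with $w\ge0$ *admissible* if every panel satisfies

$$\operatorname{av}_x\,p_{K_1}\big(x^\top e(r),-w\big)\le(4C_0^2\,w\,r_*^2\,\ell)^{K_1/2}.\tag{2.3}$$

Minimize $w/Q(r)$ over admissible pairs. Round $r$ and $\log w$ toward zero to multiples of $\gamma^2/\kappa_0$, and call the result $(r_0,w_0)$. If $|r_0|<\gamma/2$, output $r_0$.

*Stage 2.* Otherwise, divide the responses by $\sqrt{w_0}$. Put $K_2=\lceil\kappa_3\ell\rceil$, $T_1=\kappa_1\sqrt\ell/|r_0|$, and $T_2=\kappa_2T_1$. For each panel and $l=1,2$, define

$$\hat\Phi(t,r)=\operatorname{av}_x\sum_{j\le K_2}p_j\big(x^\top e(r),-1\big)\frac{(\mathrm it)^j}{j!},\qquad F_l(r)=1-\frac{\log\langle|\hat\Phi(t,r)|^2\rangle_l}{T_l^2}.$$

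Here $\langle\cdot\rangle_l$ is the mean over $t\in[T_l,T_l+\sqrt{T_l}]$.

Start with the interval $\mathcal I=\mathcal I_0=\{r\in[-\bar\rho,\bar\rho]:|r-r_0|\le\zeta r_0^2\}$. While the length $u$ of $\mathcal I$ is at least $\sqrt\eta$, let $\hat r$ minimize $w(r)/Q(r)$ over $\mathcal I$, where

$$w(r)=\max_{\text{panels}}\frac{F_2(r)-\kappa_2^{-2}\min_{\mathcal I}F_1}{1-\kappa_2^{-2}},\tag{2.4}$$

and replace $\mathcal I$ by $\mathcal I\cap[\hat r-u/4,\hat r+u/4]$. Output the midpoint of the last interval. If any step is undefined, output zero.

### 2.4. The Asymptotic Properties

**Theorem 1.** *There are positive constants $c,C,\gamma_0,m_0$ such that $R_\gamma(n,m)\ge c\gamma^6$ whenever $0<\gamma\le\gamma_0$, $n\ge4$, and*

$$m\ge\max\{m_0,\ n^{C/\log(1/\gamma)}\}.$$

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Fix $0<\gamma\le\min(1/2,\bar\rho)$, and let $n\to\infty$ with*

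$$m\le n^{c_0/\log(1/\gamma)}.$$

*Then $R_\gamma(n,m)\to0$ and $\limsup R_0(n,m)\le\gamma$.*

For small $\gamma$, the critical number of unsampled nodes is thus $n^{\Theta(1/\log(1/\gamma))}$. Weak autocorrelation, which motivates the PMLE, tolerates the fewest omissions. For the full parameter interval we obtain the following.

**Corollary 1.**

(a) *If $0<\alpha\le1$ and $m=\lfloor n^\alpha\rfloor$, then*

$$e^{-C/\alpha}\le\liminf R_0(n,m)\le\limsup R_0(n,m)\le e^{-c/\alpha}.$$

(b) *For any sequence $m=m_n\ge1$, we have $R_0(n,m)\to0$ if and only if $\log m/\log n\to0$.*

(c) *If $m\ge m_0$ and $n\ge4$, then $R_0(n,m)\ge c\,n^{-C/\log m}$. In particular, $\sqrt n\,R_0(n,m)\to\infty$ for every sufficiently large fixed $m$.*

## 3. CONSEQUENCES FOR NETWORK SAMPLING

### 3.1. Complete Loss of Information

In the networks behind Theorem 1, each sampled node follows three others, and the confounded values of $\rho$ are close together. With a larger constant degree, they can be far apart.

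**Theorem 3.** *Fix $\alpha,\gamma\in(0,1/2)$. There are integers $d\le D'$, depending only on $(\alpha,\gamma)$, and laws $P_n^*$ on $\mathbb R^n$ with the following property. Let $n$ be even and large, and let $m=\lfloor n^\alpha\rfloor$. For each $\rho$ with $\gamma\le|\rho|\le1-\gamma$, there are a value of $\sigma$ and a random network, independent of $\varepsilon$, such that:*

(a) *the sampled graph is the same set of $n/2$ mutual pairs for every $\rho$, and all sampled degrees equal $d$;*

(b) *every node, sampled or not, follows at most $D'$ nodes;*

(c) *the total variation distance between the law of $\mathbb Y_1$ and $P_n^*$ tends to zero, uniformly in $\rho$.*

Here $\omega_n=4/d^2$, so the standard error reported with the PMLE is of order $n^{-1/2}$. In contrast, consider any interval with uniform asymptotic coverage 95% over these networks and parameters. By (c), it contains both $-(1-\gamma)$ and $1-\gamma$ with probability at least $0.9-o(1)$ under each of these random networks.

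### 3.2. Sampling Method

A simple random sample of size $o(n^{1-\alpha})$ from a network in Theorem 3 misses all $m$ exceptional nodes with probability tending to one. The same loss of information therefore occurs under simple random sampling.

The difficulty comes entirely from the unknown vector $W_{12}\mathbb Y_2$. A design that records whom the sampled nodes follow, together with those responses, reveals this vector. In our examples, this requires at most $n^\alpha$ further responses.

## 4. CONCLUSION

For the Gaussian model under (C1) and (C2), uniformly consistent estimation over $|\rho|\le\bar\rho$ is possible exactly when $n^{o(1)}$ nodes are unsampled. A sampling fraction close to one is not enough. No refinement of the PMLE can avoid this limit without further data or assumptions.

The results have several limitations. The constants in the two critical exponents do not match, and $m_0$ is very large. Our estimator is built to locate the threshold, and we claim neither a convergence rate nor good finite sample behavior for it. The unsampled part of our examples contains popular nodes together with nodes upstream of them, so it is not literally produced by a degree cutoff. Known $\sigma$, covariates, and non-Gaussian disturbances are not treated, and each could change the threshold.

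## APPENDIX

### Appendix A. Two Lemmas for the Lower Bounds

Let $H_j$ be the orthonormal Hermite polynomials, so that $H_j'=\sqrt j\,H_{j-1}$. We use Gaussian hypercontractivity (Nelson, 1973) in the form $E|H_j(\xi)|^s\le(s-1)^{sj/2}$, for standard normal $\xi$ and $s\ge2$.

**Lemma 1.** *There are absolute constants $k_*$ and $C$ such that, if $0\le\beta\le\tau$ and $0<2\tau\le g$,*

$$\mathrm{TV}\Big\{P(g,\tau,\beta),\,P\big(\sqrt{g^2+\beta^2},\tau,0\big)\Big\}\le C4^{-K}+Cn(2\tau/g)^K.$$

**Proof.** *Step 1 (Reduction to $K$ moments).* Let $h_j(x)$ be the average of $H_j$ over the coordinates of $x$. These variables are orthogonal, with $h_0=1$ and $Eh_j(x)^2=1/M$ for $j\ge1$. Define $h_j(y)$ likewise, and put

$$e_j=(\beta/\tau)^jh_j(y),\qquad \tilde h_j=\sum_{l=0}^j\binom jl^{1/2}h_{j-l}(x)\,e_l.$$

Then $E\tilde h_j^2\le2^j$.

Let $s^2=g^2+\beta^2+\tau^2$. Multiplying generating functions shows that, given $(x,y)$, the density of $S_l/s$ with respect to $N(0,1)$ is $\sum_j(\tau/s)^j\tilde h_jH_j$. Under the second law, with $x'$ in place of $x$, it is $\sum_j(\tau/s)^jh_j(x')H_j$.

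Suppose that $\tilde h_j=h_j(x')$ for $j\le K$. By the Cauchy–Schwarz inequality, the conditional laws of the two whole samples are then within total variation

$$n\Big[\sum_{j>K}(\tau/g)^{2j}\{\tilde h_j-h_j(x')\}^2\Big]^{1/2}.$$

Under any coupling, this has expectation at most $Cn(2\tau/g)^K$. By maximal coupling, it remains to show that the laws of $h=(h_j(x))_{j=1}^K$ and $\tilde h=(\tilde h_j)_{j=1}^K$ are within $C4^{-K}$.

*Step 2 (Interpolation).* Given $y$, we have $\tilde h=h+Lh+e$, where $e=(e_j)_{j=1}^K$ and $L$ is a triangular matrix depending only on $y$. Put $\delta=\|L\|+\|e\|$. Since $E(\|L\|_F^2+\|e\|^2)\le K2^K/M'$, we have $E\delta\le2(M/M')^{1/2}$.

Fix $y$ with $\delta\le1/2$, and a smooth compactly supported $f$ with $|f|\le1$. For $0\le t\le1$, put $f_t(z)=f\{z+t(Lz+e)\}$. Then

$$\partial_tf_t=\nabla f_t\cdot b_t,\qquad b_t(z)=(I+tL)^{-1}(Lz+e).$$

*Step 3 (Integration by parts).* Let $Z$ be the $K\times M$ Jacobian of $x\mapsto h$. Let $\hat G$ be the empirical Gram matrix of $H_0,\dots,H_{K-1}$ at the coordinates of $x$. Then

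$$ZZ^\top=M^{-1}\operatorname{diag}(\sqrt j)\,\hat G\,\operatorname{diag}(\sqrt j),\qquad E\|\hat G-I\|_F^2\le K^29^K/M\le4^{-K}.$$

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\hat G-I\|_F^2$, equal to one below $1/8$ and to zero above $1/4$. Then $E(1-\chi)\le8\cdot4^{-K}$, and $\|(ZZ^\top)^{-1}\|\le2M$ on the support of $\chi$.

Define the vector field $X_t=\chi Z^\top(ZZ^\top)^{-1}b_t(h)$. Gaussian integration by parts in $x$ gives

$$|E\{\chi\,\partial_tf_t(h)\}|=|E\{\nabla_x(f_t\circ h)\cdot X_t\}|\le E|x\cdot X_t-\operatorname{div}X_t|.$$

Put $\Lambda=\max_{i\le M,\,j\le K}|H_j(x_i)|\ge1$. The entries of $x,h,Z,\hat G$ and their first derivatives are bounded by $2M\Lambda^2$. By the product rule, the last integrand is at most $C\delta(M\Lambda)^{s_1}$ for an absolute $s_1\ge2$. Moreover, $E\Lambda^{s_1}\le M(K+1)s_1^{s_1K/2}$, which is at most a fixed power of $M$.

We integrate over $t$, average over $y$, and use $P(\delta>1/2)\le2E\delta$. For an absolute $s_2$, this yields

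$$|Ef(\tilde h)-Ef(h)|\le C4^{-K}+CM^{s_2}(M/M')^{1/2}.$$

Taking $k_*\ge2s_2+3$ completes the proof. ∎

We next construct nodes with prescribed variances. Take $\sigma=1$ and $0<|\rho|<1$, and put

$$v=\frac{1+\rho^2}{(1-\rho^2)^2},\qquad\lambda=\frac{\rho^4}4.$$

A *root* is one member of a pair of nodes that follow only each other. Its variance is $v$.

For $J\ge2$ and $1\le t\le J$, a *layer* of type $t$ above a node $u'$ is built as follows. A new top node $u$ follows $J$ new relay nodes. Each relay follows $u'$ and one new root. Exactly $t$ relays share a designated root, and each other relay has its own. A layer adds at most $3J+1$ nodes.

**Lemma 2.** (a) *Let $|\rho|\le1/2$. Every number in $[1+\lambda v,\,1+2\lambda v]$ is within $3/J$ of the variance of the top node of some single layer above a root.*

(b) *Let $J\ge4/\lambda$. There is an interval $[V_-,V_+]\subset[1,3v]$ of length at least $\lambda/2$ with the following property. For every $L\ge1$, each of its points is within $3v\lambda^L$ of the variance of the top node of some stack of $L$ layers above a root.*

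**Proof.** If $u'$ has variance $V$, then (2.1) shows that $u$ has variance

$$f_t(V)=1+\rho^2/J+\lambda(V+v\phi_t),\qquad\phi_t=(t^2+J-t)/J^2.$$

The numbers $\phi_t$ increase from $1/J$ to 1 in steps of at most $2/J$. Taking $V=v$ proves (a).

For (b), let $V_-$ and $V_+$ be the fixed points of $f_1$ and $f_J$. They lie in $[1,3v]$, and

$$V_+-V_-=\frac{\lambda v(1-1/J)}{1-\lambda}\ge\frac{\lambda v}2\ge\frac{2v}J.$$

Consecutive intervals $f_t([V_-,V_+])$ therefore meet, and their union is $[V_-,V_+]$. Hence each point of this interval equals $f_{t_1}\circ\dots\circ f_{t_L}(V)$ for some $V$ in the interval. Replacing $V$ by $v$ changes the value by at most $3v\lambda^L$. ∎

### Appendix B. Proofs of Theorems 1 and 3

*Step 1 (Approximate variances suffice).* Suppose that the blocks realize target values $V_1,V_2$ with relative error at most $3/M'$. This rescales $M+M'$ independent normal variables in (2.2). By Pinsker's inequality, the law changes by at most $C/\sqrt{M'}\le C4^{-K}$ in total variation.

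If the targets satisfy $\beta\le\tau\le g/2$, Lemma 1 then places the law of $\mathbb Y_1$ within

$$C4^{-K}+Cn(2\tau/g)^K\tag{B.1}$$

of a law that depends only on $n$, $K$, $\tau$, and $g^2+\beta^2$.

*Step 2 (Theorem 1).* Take $k=1$. Each block is one layer above a root, with $J=M'$, and its top node is marked. Condition (C2) holds, and $\omega_n=4/9$.

We compare $\rho=\gamma$ with $\rho'=\gamma+c\gamma^6$, using primes for the second model. In the first model take $V_1=V_2=1+3\lambda v/2$, so that $\beta=\tau$. To keep $\tau$ and $g^2+\beta^2$ unchanged, take

$$V_1'=V_1\Big(\frac{gb}{g'b'}\Big)^2=V_1+O(c\gamma^5),\qquad V_2'=V_1'-\frac{g'^2-g^2}{2g'^2b'^2}=V_1+O(c\gamma^4).$$

Then $\beta'\le\tau$.

The interval in Lemma 2(a) is centered at $V_1$ and has half-length at least $\gamma^4/8$. Its endpoints move by $O(c\gamma^9)$ when $\rho$ is replaced by $\rho'$. For small $c$, all four targets can therefore be realized to within $3/M'$.

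The blocks contain at most $12M'^2$ nodes. This is less than $m$ if $K=\lfloor c'\log m\rfloor$, with $c'$ small and $m_0$ large. Any remaining unsampled nodes are added without followers.

For small $\gamma_0$, both models satisfy $2\tau/g\le\sqrt\gamma$. Thus (B.1) is at most $C4^{-K}+Cn\gamma^{K/2}$. This is below $1/4$ if $m_0$ and the exponent constant in Theorem 1 are large.

The two laws of the data are therefore within total variation $1/2$. Each is a mixture over networks satisfying (C1) and (C2), with the same sampled graph and sampled degrees. Le Cam's two-point inequality gives $R_\gamma\ge(\rho'-\rho)/4$.

For odd $n$, use the construction with $n+1$ sampled nodes and declare one of them unsampled. Then $\omega_n=4(n-1)/(9n)\ge1/3$, and total variation cannot increase. ∎

*Step 3 (Theorem 3).* Constants in this step may depend on $\gamma$. Put $J=\lceil16/\gamma^4\rceil$. A block now has a stack of $L$ layers with top node $u$, together with $k$ marked nodes. Of these, $j$ follow only $u$, and each of the others follows only its own new root. If $u$ has variance $V$, the marked sum has variance

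$$k+\rho^2v(k-j)+\rho^2j^2V.$$

As $V$ ranges over $[V_-,V_+]$, this expression covers an interval. The intervals for $j$ and $j+1$ meet once $j$ exceeds a constant, because $V_+-V_-\ge\gamma^4/8$ and $V_+$ is bounded. For large $k$, their union therefore contains $[C_1k,\,k^2/C_1]$, where $C_1\ge3$ does not depend on $\rho$ or $k$. By Lemma 2(b), every target in this range is realized with relative error $1/M'$ by a stack with $L=O(K)$.

Choose

$$\tau^2=4C_1/k,\qquad g^2+\beta^2=1+2C_1/k.$$

Neither value depends on $\rho$. For large $k$ we have $|g^2-1|\le3/k$, so that $C_1/k\le\beta^2\le\tau^2$. We also have $c/k^2\le2g^2b^2\le1/k^2$. The targets $V_1,V_2$ determined by (2.2) thus lie in $[C_1k,Ck]$, and they can be realized.

Take $K=\lfloor c'\alpha\log n\rfloor$, with $c'$ an absolute constant small enough that $M'\le n^{\alpha/2}$. Then fix $k$ so large that $n(2\tau/g)^K\to0$ uniformly in $\rho$. The blocks contain $O\{M'(K+k)\}\le n^\alpha$ nodes for large $n$, and (B.1) tends to zero. Further unsampled nodes are added with one followee and no followers. The theorem holds with $d=2k+1$ and $D'=\max(d,J)$. ∎

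### Appendix C. Proof of Theorem 2

"With high probability" means with probability tending to one, uniformly over networks and parameters, for fixed $\gamma$ and $\eta$. The first lemma shows that upper bounds on the contrast variances suffice to locate $\rho$.

**Lemma 3.** *Let $0<\Delta\le1/2$, $|r|\le\bar\rho$, and $w\in\mathbb R$. Suppose that $w\le\sigma^2\{Q(r)/Q(\rho)+\Delta\}$. Suppose also that $\nu_x(r)\le w+\Delta\sigma^2$ for all but $\Delta n$ contrasts. Then*

$$|r-\rho|+|w/\sigma^2-1|\le C\Delta.$$

**Proof.** Take $\sigma=1$, and put $w'=w+\Delta$ and $\Gamma=B_rB_r^\top$. The hypotheses give $0\le w'\le C$, and the entries of $\Gamma$ are bounded. By the inequality of arithmetic and geometric means,

$$n^{-1}\operatorname{tr}\Gamma\ge(\det\Gamma)^{1/n}=Q(r)/Q(\rho)\ge w'-2\Delta.$$

Since $\Gamma_{ii}\le w'$ for all but $\Delta n$ indices, it follows that $\sum_i|\Gamma_{ii}-w'|\le C\Delta n$.

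If both contrasts of a pair $(i,j)$ satisfy the hypothesis, then $|\Gamma_{ij}|\le w'-(\Gamma_{ii}+\Gamma_{jj})/2$. By (C2), the entries of $\Gamma-w'I$ at distance at most 4 therefore have absolute sum at most $C\Delta n$.

Put $(a_0,a_1,a_2)=(1,r,r^2)-w'(1,\rho,\rho^2)$. Then

$$(I-\rho U)(\Gamma-w'I)(I-\rho U)^\top=a_0I-a_1(U+U^\top)+a_2UU^\top.$$

The right side vanishes beyond distance 2. Its other entries involve only entries of $\Gamma-w'I$ within distance 4. Its absolute entry sum, and hence its nuclear norm, is at most $C\Delta n$.

The matrix

$$\mathcal M=a_0I-a_1(U+U^\top)+a_2U^\top U$$

has the same eigenvalues. Indeed, if $a_2\ne0$, one completes the square and uses that $XX^\top$ and $X^\top X$ have the same spectrum for $X=U-(a_1/a_2)I$. The indicator matrix of distance at most 2 has bounded operator norm. So the trace of $\mathcal M$ and the sum of its entries are both $O(\Delta n)$.

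Let $ns_0$ be the sum of the entries of $U$. Let $ns_1$ and $ns_2$ be the sums of the diagonal and off-diagonal entries of $U^\top U$. We have shown that

$$a_0+a_2s_1=O(\Delta),\qquad-2a_1s_0+a_2s_2=O(\Delta).$$

The row sums of $U$ are at most one, so $s_1+s_2\le s_0\le1$. By (C1), $s_0\ge s_1\ge\omega/4$. The identity $a_2=(r+\rho)a_1-r\rho a_0$ now gives

$$|a_2|\le\bar\rho\,|a_2|(s_2/s_0+s_1)+O(\Delta)\le\bar\rho\,|a_2|+O(\Delta).$$

Thus $a_0,a_1,a_2=O(\Delta)$. Finally, $r-\rho=a_1-\rho a_0$ and $w'=1-a_0$. ∎

The second lemma handles the dependence between $\theta$ and $\varepsilon_1$. Put $\bar w=4/(1-\bar\rho)^2$.

**Lemma 4.** *There are $c_2,c_3>0$ such that the following holds with high probability when $m\le n^{1/10}$. For all panels, $|r|\le\bar\rho$, $0\le w\le\bar w\sigma^2$, and $j\le c_3\log n$,*

$$\Big|\operatorname{av}_x\,p_j\big(x^\top e(r),-w\big)-\operatorname{av}_x\,p_j\big(\mu_x(r),\nu_x(r)-w\big)\Big|\le n^{-c_2}\sigma^j\sqrt{j!}.$$

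**Proof.** Take $\sigma=1$ and $c_3\le1$. With high probability, $\|\varepsilon\|_\infty$ and $\|\mathbb Y\|_\infty$ are $O(\sqrt{\log n})$. Cauchy's estimate on the circle $|t|=\sqrt j$ gives

$$|p_j(\mu,\delta)|/\sqrt{j!}\le\exp(\sqrt j\,|\mu|+j|\delta|/2).\tag{C.1}$$

Hence $p_j/\sqrt{j!}$ and its first derivatives are bounded by a quantity $\Lambda_n=n^{O(\sqrt{c_3})}$ when $\mu=O(\sqrt{\log n})$ and $\delta=O(1)$.

In $x^\top e(r)$, replace $\mathbb Y_2$ by a nonrandom vector $z$ with $\|z\|_\infty=O(\sqrt{\log n})$. In the term $x^\top B_r\varepsilon_1$, replace $G$ by $\sum_{i=1}^{k_0}\rho^{i-1}U^i$. The resulting variables $X_x$ are normal and independent within a panel. They satisfy

$$Ep_j(X_x,-w)=p_j(EX_x,\operatorname{var}X_x-w).$$

Clip $X_x$ at a sufficiently large multiple of $\sqrt{\log n}$. This has no effect on the high probability event above. By (C.1) and the normal tail bound, it changes the expectation of $p_j/\sqrt{j!}$ by at most $1/n$. By Hoeffding's inequality, the normalized panel average deviates from its mean by more than $\Lambda_nn^{-1/16}$ with probability at most $2\exp(-cn^{1/8})$.

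A grid of mesh $1/n$ for $(r,w,z)$ has $\exp\{O((m+2)\log n)\}$ points. A union bound and the derivative bounds therefore make the estimate uniform in $(r,w,z)$, in $j$, and over panels. We may then set $z=\mathbb Y_2$. Undoing the truncation of $G$ costs $O(\Lambda_n\bar\rho^{k_0}\sqrt{\log n})$. For small $c_3$, the total error is at most a negative power of $n$. ∎

We now prove the theorem in five steps. By monotonicity, take $m=\lfloor n^{c_0/\log(1/\gamma)}\rfloor$. The constants are chosen in the order $\kappa_0,\kappa_1,\kappa_2,\kappa_3$ (all large), and then $c_0$ (small). None depends on $\gamma$ or $\eta$. For small $c_0$, Lemma 4 covers all $j\le\max(K_1,K_2)$. We take $\eta\le\gamma^2/\kappa_0$.

*Step 1 (The first stage).* Every response has variance at most $\sigma^2/(1-\bar\rho)^2$. So there is $C_0\ge1$ such that, with high probability,

$$|\mu_x(r)|\le C_0\sigma|\rho|\sqrt\ell\quad\text{for all }x\text{ and }r.\tag{C.2}$$

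For large $n$ we have $n^{-2c_2/K_1}\le\gamma^{2c_2/(3\kappa_0c_0)}$. If $c_0$ is small, the error in Lemma 4 at $j=K_1$ is thus at most $(\sigma^2\gamma^2\ell)^{K_1/2}$.

Since $p_j(\mu,0)=\mu^j$, the true pair $(\rho,\sigma^2)$ is admissible. The minimizing pair $(r,w)$ therefore satisfies $w\le\sigma^2Q(r)/Q(\rho)\le\bar w\sigma^2$.

Write $\underline\nu(r)$ for the minimum of $\nu_x(r)$ over a panel. Suppose that $\delta=\underline\nu(r)-w>0$. Each $p_{K_1}(\mu_x,\nu_x-w)$ is then an even moment of a normal law with variance at least $\delta$. It is at least

$$\delta^{K_1/2}(K_1-1)!!\ge(\delta K_1/e)^{K_1/2}.$$

Comparison with (2.3) gives $\delta\le C\sigma^2r_*^2/\kappa_0$.

Within a class the variances differ by at most $\eta\sigma^2$, and only $o(n)$ contrasts were discarded. Lemma 3 therefore applies. After rounding,

$$|r_0-\rho|+|\sigma^2/w_0-1|\le(\zeta/4)\max(|r_0|,\gamma)^2,\qquad\zeta=C/\kappa_0.\tag{C.3}$$

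If $|r_0|<\gamma/2$, the output has error at most $\gamma/2$, and necessarily $|\rho|<\gamma$.

For given $(\rho,\sigma)$, the number of grid values satisfying (C.3) is bounded independently of $n$. By a union bound, it suffices to analyze Stage 2 for one nonrandom such value with $|r_0|\ge\gamma/2$. Rescale so that $w_0=1$. Then $\rho\in\mathcal I_0$, the ratio $\rho/r_0$ lies in $[1/2,2]$, and $|\nu_x(r)-1|\le Cr_0^2$ on $\mathcal I_0$.

*Step 2 (Separation of the shocks).* Let $a\in\mathbb R^N$ have support $S$. Then $a^\top\mathbb Y=z^\top\varepsilon$, where $z=a+\rho W^\top z$. Since $\|W^\top z\|_1\le\|z\|_1$, we have $\|a\|_1\le2\|z\|_1$ and $\|z_S\|_1\ge(1-\bar\rho)\|z\|_1$. Hence

$$\operatorname{var}(a^\top\mathbb Y)\ge c\,\|a\|_1^2/|S|.\tag{C.4}$$

Fix a panel. By (C2), we can write $\mu_x(\rho)=\rho\,z_x^\top\mathbb Y_2/D_1$, where $z_x\in\mathbb Z^m$ and $\|z_x\|_1\le2\,D!$. The number $D_1\in\{D!,\sqrt2\,D!\}$ is common to the panel.

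Let $\pi_a$ be the proportion of ordered pairs $(x,x')$ in the panel with $z_x-z_{x'}=a$, and put $q=\pi_0$. There are at most $m^C$ possible vectors $z_x$, so $q\ge m^{-C}$.

Suppose that $z_x\ne z_{x'}$. By (C.4), $\mu_x(\rho)-\mu_{x'}(\rho)$ has standard deviation at least $c|\rho|$. On the other hand, $\mu_x(r)-\mu_x(\rho)$ has standard deviation at most $C|\rho||r-\rho|$. For large $\kappa_0$, it follows that

$$\operatorname{var}\{\mu_x(r)-\mu_{x'}(r)\}\ge c\rho^2\qquad(r\in\mathcal I_0).\tag{C.5}$$

*Step 3 (The high frequency level).* Define

$$\Phi(t,r)=\operatorname{av}_x\,e^{\mathrm it\mu_x(r)-\{\nu_x(r)-1\}t^2/2},\qquad\Psi(t,r)=e^{\{\underline\nu(r)-1\}t^2/2}\,\Phi(t,r).$$

We claim that, with high probability, for $l=1,2$ and all $r\in\mathcal I_0$,

$$\langle|\Phi(t,r)|^2\rangle_l\le q\exp\big[-\{\underline\nu(r)-1\}T_l^2+o(T_l^2)\big],\tag{C.6}$$

$$\langle|\Phi(t,\rho)|^2\rangle_l\ge q\exp\big[-(\sigma^2-1)T_l^2-o(T_l^2)\big].\tag{C.7}$$

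Note that $t^2=T_l^2\{1+o(1)\}$ throughout the averaging window.

For (C.6), write $\Psi=\operatorname{av}_x\,\psi_xe^{\mathrm it\mu_x}$. The weights $\psi_x\in(0,1]$ are nonrandom and $Ct^2$-Lipschitz in $r$. Put $X=t(\mu_x-\mu_{x'})$. If $z_x\ne z_{x'}$, then (C.5) gives $0<Ee^{\mathrm iX}\le m^{-c\kappa_1^2}\le q$ for large $\kappa_1$. The other pairs have proportion $q$. Hence $E|\Psi|^2\le2q$.

The derivatives $\partial_r\mu_x$ are centered normal with bounded variance. For centered jointly normal variables,

$$EZ_1e^{\mathrm iX}=\mathrm i\operatorname{cov}(Z_1,X)\,Ee^{\mathrm iX},$$

$$EZ_1Z_2e^{\mathrm iX}=\{\operatorname{cov}(Z_1,Z_2)-\operatorname{cov}(Z_1,X)\operatorname{cov}(Z_2,X)\}\,Ee^{\mathrm iX}.$$

The same expansion over pairs thus gives $E|\partial_r\Psi|^2\le CT_l^4q$ for almost every $r$. Now

$$\sup_{\mathcal I_0}|\Psi|^2\le\frac2{|\mathcal I_0|}\int_{\mathcal I_0}|\Psi|^2\,dr+2|\mathcal I_0|\int_{\mathcal I_0}|\partial_r\Psi|^2\,dr.$$

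By Markov's inequality, $\langle\sup_{\mathcal I_0}|\Psi|^2\rangle_l\le T_l^5q$ with high probability. This proves (C.6).

For (C.7), write

$$|\Psi(t,\rho)|^2=q+\Xi(t),\qquad\Xi(t)=\sum_{a\ne0}\pi_a\exp(\mathrm it\rho\,a^\top\mathbb Y_2/D_1).$$

Then $E\{\langle\Xi\rangle_l^2\}$ is the mean, over $t$ and $t'$ in the window, of

$$\sum_{a,a'\ne0}\pi_a\pi_{a'}\exp\Big[-\frac{\rho^2}{2D_1^2}\operatorname{var}\{(ta-t'a')^\top\mathbb Y_2\}\Big].$$

If $a\ne a'$, some coordinate of $ta-t'a'$ has absolute value at least $T_l/2$. By (C.4), these terms total at most $m^{-c\kappa_1^2}$, which is $o(q^2)$ for large $\kappa_1$.

If $a=a'$, the exponential is at most $\exp\{-c\rho^2(t-t')^2\}$. Its mean over the window tends to zero. These terms total $o(\sum_a\pi_a^2)$.

To bound the last sum, let $f(\varphi)=\operatorname{av}_x\,e^{\mathrm iz_x^\top\varphi}$ on the $m$-dimensional torus with uniform measure. Then $\|f\|_2^2=q$ and $\|f\|_4^4=\sum_a\pi_a^2$. By Weissler (1980) and tensorization, multiplying the Fourier coefficient at each $z$ by $3^{-\|z\|_1/2}$ is a contraction from $L^2$ to $L^4$. Thus $\|f\|_4\le3^{D!}\|f\|_2$, and $\sum_a\pi_a^2\le Cq^2$.

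It follows that $E\{\langle\Xi\rangle_l^2\}=o(q^2)$. So $\langle|\Psi(t,\rho)|^2\rangle_l\ge q/2$ with high probability, which proves (C.7).

*Step 4 (Estimating $\Phi$).* Put $C'=C(\kappa_1\kappa_2)^2$ with $C$ large. By (C.2), we have $|\Phi(t,r)|\le m^{C'}$ for complex $|t|\le4T_2$ and $r\in\mathcal I_0$. The right sides of (C.6) and (C.7) are at least $m^{-C'}$.

On $|t|\le2T_2$, the Taylor remainder of $\Phi$ after degree $K_2$ is at most $m^{C'}2^{-K_2}$. This is at most $m^{-C'}$ for large $\kappa_3$. By Lemma 4, $\hat\Phi$ differs from the Taylor polynomial by at most

$$n^{-c_2}\sum_{j\le K_2}\frac{(2\sigma T_2)^j}{\sqrt{j!}}\le n^{-c_2}(K_2+1)\Big(\frac{C\kappa_1\kappa_2}\gamma\Big)^{K_2}e^{\ell/2}.$$

Since $\ell\log(1/\gamma)\le c_0\log n$ and $\gamma\le1/2$, this is at most $n^{-c_2/2}\le m^{-C'}$ for small $c_0$.

Therefore (C.6) and (C.7) also hold for $\hat\Phi$. With high probability, for all panels, $l=1,2$, and $r\in\mathcal I_0$,

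$$F_l(r)\ge\underline\nu(r)+\frac{\log(1/q)}{T_l^2}-o(1),\qquad F_l(\rho)=\sigma^2+\frac{\log(1/q)}{T_l^2}+o(1).\tag{C.8}$$

*Step 5 (Contraction).* Work on the event (C.8). Suppose that $\mathcal I\subset\mathcal I_0$ contains $\rho$ and has length $u\ge\sqrt\eta$. On $\mathcal I$ we have $|\underline\nu(r)-\sigma^2|\le Cu$, so

$$\min_{\mathcal I}F_1=\sigma^2+T_1^{-2}\log(1/q)+O(u)+o(1).$$

Because $T_2=\kappa_2T_1$, the unknown $\log(1/q)$ cancels in (2.4). For every panel and every $r\in\mathcal I$,

$$w(r)\ge\underline\nu(r)-Cu/\kappa_2^2-o(1),\qquad w(\rho)\le\sigma^2+Cu/\kappa_2^2+o(1).$$

Lemma 3, applied to $(\hat r,w(\hat r))$, gives $|\hat r-\rho|\le C(u/\kappa_2^2+\eta)$ for large $n$. This is at most $u/4$ if $\kappa_2$ is large and $\eta$ is small. The next interval therefore contains $\rho$ and is at most half as long. The final error is at most $\sqrt\eta$.

The loss is bounded, and $\eta$ can be taken arbitrarily small without changing $c_0$. Together with Step 1, this proves both assertions. ∎

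### Appendix D. Proof of Corollary 1

Let $C$ be the exponent constant in Theorem 1, and note that $R_0\ge R_\gamma$. The lower bound in (a) follows with $\gamma=\min(\gamma_0,e^{-2C/\alpha})$. Part (c) follows with $\gamma=\min(\gamma_0,n^{-C/\log m})$.

For the upper bound in (a), apply Theorem 2 with $\gamma=e^{-c_0/\alpha}$ if this is at most $\min(1/2,\bar\rho)$. Otherwise $\alpha$ is bounded below, and the trivial bound $R_0\le\bar\rho<1$ suffices. Part (b) follows from (a) and monotonicity in $m$. ∎
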